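# Exact Minimax Regret of One-Group Shrinkage Priors in Sparse High-dimensional Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of $n$ normal means of which at most $q$ are non-zero. Ghosh and Chakrabarti (2017) proved that horseshoe-type Bayes estimates, tuned with knowledge of $q$, have maximum risk $(2+o(1))q\log(n/q)$. We prove an optimality property at every sparse mean vector, with an additive error of order $q$. Take a one-group prior with tail index $0<a<2$, and choose its global parameter by a penalized version of Stein's unbiased risk estimate. If $\log n(\log\log n)^2\ll q\ll n$, the risk of the posterior mean exceeds that of the best odd coordinatewise rule, selected with knowledge of the true means, by at most $(1+o(1))q$. No estimator can guarantee an excess below $q$, so the exact asymptotic minimax regret is attained. If $q\gg\log^3n$, the same holds against the best estimator equivariant under permutations and sign changes, and the maximum risk is within $o(q)$ of the minimax risk. Neither $q$ nor a bound on the signals is used by the procedure. Every global parameter fixed in advance has maximum regret of order at least $q\sqrt{\log(n/q)}$. We also bound the excess Bayes risk under sparse two-groups models, uniformly over all symmetric slabs.

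**Keywords:** minimax regret, oracle inequality, compound decisions, sparsity, one-group shrinkage priors, horseshoe prior.

## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ follow the normal means model
$$X_i=\theta_i+Z_i,\qquad i=1,\dots,n,\tag{1}$$
with independent standard normal $Z_i$. The mean vector belongs to $\ell_0[q]$, the set of vectors with at most $q$ non-zero entries, where $1\le q=q_n=o(n)$. A two-groups analysis draws the $\theta_i$ independently from
$$G=(1-\varepsilon)\delta_{\{0\}}+\varepsilon F,\tag{2}$$
and so requires a slab distribution $F$. A one-group analysis uses a continuous prior such as the horseshoe (Carvalho et al. 2010), whose only free parameter is a global scale $\tau$.

Write $R(\hat{\boldsymbol\theta},\boldsymbol\theta)=E_{\boldsymbol\theta}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2$, and let $\mathcal M(\Theta)$ be the minimax risk over $\Theta$. One-group estimates have mostly been judged against the benchmark
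$$\mathcal M(\ell_0[q])\sim 2q\log(n/q),\tag{3}$$
which holds for $1\le q=o(n)$ (Donoho et al. 1992; Johnstone 2019, Section 8.6). Van der Pas et al. (2014) showed that the horseshoe attains this rate. Ghosh and Chakrabarti (2017, Theorem 1 and Corollary 1) extended the rate to a large class of priors. They obtained the exact constant for horseshoe-type priors when $q\to\infty$ is known, and Qin and Ghosh (2024) did so for further priors. Adaptive contraction was studied by van der Pas et al. (2017), Song (2020) and Paul and Chakrabarti (2022). Most recently, Wakayama (2026) obtained the constant in (3) with a hyperprior on $\tau$, and D. Han (2026) analysed the maximum risk to higher order for known $q$.

The maximum risk is determined by signals lying just below $\sqrt{2\log(n/q)}$. At other mean vectors, the error allowed in (3) may be larger than the whole attainable risk. This suggests a harder question. Can a prior with one free parameter compete, at every sparse $\boldsymbol\theta$, with the two-groups rule whose slab is built from the true entries of $\boldsymbol\theta$?

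We show that it can. A data-driven $\tau$ loses at most $(1+o(1))q$ against this oracle, uniformly over $\ell_0[q]$, and no estimator has a better guarantee. The oracle risk can be of order $q\log(n/q)$, and it enters our inequality with coefficient exactly one. The same estimator is exactly minimax in the sense of (3) for every $1\le q=o(n)$. For $q\gg\log^3n$ its distance from the minimax risk is $o(q)$, compared with $o(q\log(n/q))$ in Ghosh and Chakrabarti (2017).

The mechanism is as follows. Let $f_1$ be the density of an observation from the slab in (2), and let $\rho(x)$ be the posterior probability of the slab. The Bayes rule is
$$x\rho(x)+\rho(x)f_1'(x)/f_1(x).\tag{4}$$
Omitting the second term costs at most one unit per signal, because $f_1$ has Fisher information at most one. In the first term, $\rho$ passes from 0 to 1 on a short interval, over which $f_1$ changes little. The slab therefore acts through a single number, and $\tau$ can be matched to it. Lemma 2 makes this precise uniformly in $F$ and is the main new step.

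Section 2 introduces the priors and the choice of $\tau$. Section 3 states the results for fixed means, and Section 4 treats random means. Section 5 discusses what remains open. All proofs are in Section 6.

## 2 A General Class of One-Group Priors and the Choice of the Global Parameter

We use the class studied by Ghosh and Chakrabarti (2017). Independently over $i$,
$$\theta_i\mid\lambda_i^2,\tau\sim N(0,\lambda_i^2\tau^2),\qquad \pi_1(\lambda_i^2)=K(\lambda_i^2)^{-a-1}L(\lambda_i^2),\tag{5}$$
where $a>0$, $\pi_1$ is a probability density and $0<\tau\le1$. We need slightly less than their assumption on $L$, since $L$ need not converge.

**Assumption 1.** The measurable function $L\ge0$ is bounded, and $L(u)\ge c_0>0$ for all $u\ge u_0$, for some $u_0\ge1$.

The horseshoe-type priors have $a=1/2$. The class also contains the three parameter beta, generalized double Pareto, inverse-gamma and half-$t$ families. With $\kappa_i=1/(1+\lambda_i^2\tau^2)$, the posterior mean of $\theta_i$ is $T_\tau(X_i)$, where
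$$T_\tau(x)=x\,p_\tau(x),\qquad p_\tau(x)=E(1-\kappa_i\mid X_i=x,\tau).$$

The unbiased risk estimate of Stein (1981) is
$$S(\tau)=\sum_{i=1}^n\big\{(T_\tau(X_i)-X_i)^2+2T_\tau'(X_i)-1\big\}.$$
Put $k_n=\lceil\log^2n\rceil$ and
$$\mathcal T_n=\{\tau:\tau^{2a}=n^{-j/k_n},\ j=0,\dots,2k_n\},\qquad \tau_0=n^{-1/(2a)},\qquad b_n=\log n\,(\log\log n)^2.$$
Our estimator is $\hat T=(T_{\hat\tau}(X_1),\dots,T_{\hat\tau}(X_n))$, where
$$\hat\tau=\arg\min_{\tau\in\mathcal T_n}\big\{S(\tau)+b_n1\{\tau\ne\tau_0\}\big\},\tag{6}$$
with ties resolved in favour of the smallest value. Bhadra et al. (2019) used Stein's estimate for the horseshoe. The preference for a conservative default $\tau_0$ is in the spirit of the hybrid rule of Donoho and Johnstone (1995).

Throughout, $\phi$ is the standard normal density, $\langle x\rangle=1+|x|$, and
$$\varepsilon=q/n,\qquad \zeta=\sqrt{2\log(1/\varepsilon)}.$$
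The positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the prior. A function of one variable is applied to a vector coordinatewise.

## 3 Oracle Inequalities and Exact Minimax Regret

We use two oracles from compound decision theory (Robbins 1951). Both are taken to be symmetric in sign, as the priors (5) are. Remark 1 removes this restriction.

The *separable oracle risk* is
$$R^S(\boldsymbol\theta)=\inf\{R(d,\boldsymbol\theta):d:\mathbb R\to\mathbb R\text{ measurable and odd}\}.$$
For a distribution $G$, write $f(x)=\int\phi(x-\mu)\,G(d\mu)$, and let $d_G(x)=x+f'(x)/f(x)$ be its Bayes rule. Let $G$ be the empirical distribution of $\pm\theta_1,\dots,\pm\theta_n$. For odd $d$, the risk $R(d,\boldsymbol\theta)$ is $n$ times the Bayes risk of $d$ under $G$. Hence
$$R(d,\boldsymbol\theta)=R^S(\boldsymbol\theta)+n\int(d-d_G)^2f.\tag{7}$$

The *equivariant oracle risk* $R^E(\boldsymbol\theta)$ is the Bayes risk under the uniform prior on all permutations and sign changes of $\boldsymbol\theta$. It is the least risk at $\boldsymbol\theta$ among estimators equivariant under these operations, separable or not. We have $R^E\le R^S$. Also $R^E(\boldsymbol\theta)\le\mathcal M(\Theta)$ whenever $\Theta$ contains $\boldsymbol\theta$ and is invariant under the same operations.

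The price of not knowing $\boldsymbol\theta$ will be bounded by
$$V(\boldsymbol\theta)=\sum_{i:\theta_i\ne0}E\big[Z_i^2\,1\{|X_i|>\zeta\}\big]\ \le\ \#\{i:\theta_i\neq0\}.$$
Signals well below $\zeta$ contribute almost nothing to $V$. The first theorem says that the family $T_\tau$ always contains a rule that is nearly as good as the separable oracle.

**Theorem 1.** *Consider a prior (5) with $0<a<2$ satisfying Assumption 1. There is $\varepsilon_0>0$ such that, for all $1\le q\le\varepsilon_0n$ and $\boldsymbol\theta\in\ell_0[q]$,*
$$\min_{\tau\in\mathcal T_n}R(T_\tau,\boldsymbol\theta)\le R^S(\boldsymbol\theta)+V(\boldsymbol\theta)+\frac{Cq}{\{\log(n/q)\}^{1/4}}.$$

The best $\tau$ depends on the sizes of the signals as well as on their number. Our main theorem shows that it can be learned from the data.

**Theorem 2.** *Consider a prior as in Theorem 1, and let $1\le q=o(n)$. Uniformly over $\boldsymbol\theta\in\ell_0[q]$,*
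$$R(\hat T,\boldsymbol\theta)\le R^S(\boldsymbol\theta)+V(\boldsymbol\theta)+o(q)+2b_n.\tag{8}$$
*If also $q/\log^3n\to\infty$, then uniformly over $\boldsymbol\theta\in\ell_0[q]$,*
$$R(\hat T,\boldsymbol\theta)\le R^E(\boldsymbol\theta)+V(\boldsymbol\theta)+o(q).\tag{9}$$

We next give lower bounds for the regret $\mathrm{Reg}(\hat{\boldsymbol\theta},\boldsymbol\theta)=R(\hat{\boldsymbol\theta},\boldsymbol\theta)-R^S(\boldsymbol\theta)$. Let $\boldsymbol\theta^\circ$ have $q$ entries equal to $\zeta$ and the others equal to zero.

**Theorem 3.** *Let $1\le q=o(n)$, and let $n$ be sufficiently large.*

*(a) Every estimator satisfies $\sup_{\boldsymbol\theta\in\ell_0[q]}\mathrm{Reg}(\hat{\boldsymbol\theta},\boldsymbol\theta)\ge q$.*

*(b) Every non-random odd rule $d$ satisfies $\max\{\mathrm{Reg}(d,\mathbf 0),\mathrm{Reg}(d,\boldsymbol\theta^\circ)\}\ge cq\zeta$. This includes $T_\tau$ for any $\tau$ depending only on $n$ and $q$.*

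*(c) Every hard or soft thresholding rule $d$ with a non-random threshold satisfies $\mathrm{Reg}(d,\boldsymbol\theta^\circ)\ge cq\zeta$.*

*(d) If $a\ge2$ and Assumption 1 holds, then $q^{-1}\inf_{0<\tau\le1}\mathrm{Reg}(T_\tau,\boldsymbol\theta^\circ)\to\infty$.*

Thus Theorem 1 holds exactly when $a<2$, and it has no analogue for hard or soft thresholding. By part (b), $\tau$ must depend on the data even when $q$ is known. Since $V\le q$ and $R^E\le R^S$, Theorem 2 and part (a) immediately give the exact minimax regret.

**Corollary 1.** *Consider a prior as in Theorem 1. If $q=o(n)$ and $q/b_n\to\infty$, then*
$$\sup_{\boldsymbol\theta\in\ell_0[q]}\mathrm{Reg}(\hat T,\boldsymbol\theta)\ \sim\ \inf_{\hat{\boldsymbol\theta}}\sup_{\boldsymbol\theta\in\ell_0[q]}\mathrm{Reg}(\hat{\boldsymbol\theta},\boldsymbol\theta)\ \sim\ q.$$
*If $q/\log^3n\to\infty$, the same holds for the regret against $R^E$.*

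The oracle inequalities also sharpen the comparison with the minimax risk.

**Corollary 2.** *Consider a prior as in Theorem 1, and let $1\le q=o(n)$.*

*(a) $\sup_{\boldsymbol\theta\in\ell_0[q]}R(\hat T,\boldsymbol\theta)\sim2q\log(n/q)$.*

*(b) If $q/\log^3n\to\infty$, then*
$$\sup_{\boldsymbol\theta\in\ell_0[q]}R(\hat T,\boldsymbol\theta)=\mathcal M(\ell_0[q])+o(q).$$
*In this case also $\sup_{\boldsymbol\theta\in\Theta}R(\hat T,\boldsymbol\theta)\le\mathcal M(\Theta)+(1+o(1))q$, simultaneously for all $\Theta\subset\ell_0[q]$ invariant under permutations and sign changes.*

The last statement covers, for example, sparse classes with arbitrary upper or lower bounds on the signal sizes or on their total energy.

**Remark 1.** Use one parameter $\tau_+$ for positive observations and another, $\tau_-$, for negative ones. Choose the pair from $\mathcal T_n^2$ as in (6), leaving $(\tau_0,\tau_0)$ unpenalized. Theorems 1 and 2 then hold with $R^S$ defined over all functions $d$, and with $R^E$ defined by permutations alone. Indeed, the estimates in Lemma 2 and the variance bound in Lemma 3 hold on each half-line without symmetry. The grid still has polylogarithmic size, and Lemma 4 only requires $2k+1$ letters in place of $k+1$.

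### 3.1 A Comparison with the Works of Han, Wakayama, and Jiang and Zhang

D. Han (2026) also works in the range $0<a<2$, with smooth priors whose tails may have logarithmic factors. For known $q$, that paper identifies the scales that reproduce the second-order minimax expansion of Johnstone (1994). It finds the scale minimizing the maximum risk, and ranks priors by differences of order $q/\log(n/q)$ or smaller. These are finer comparisons between priors than ours, but they concern the maximum risk only. The scales are non-random, so Theorem 3(b) shows that their maximum regret exceeds the optimum in Corollary 1 by a factor of order at least $\sqrt{\log(n/q)}$.

Wakayama (2026) treats fully Bayesian procedures with unknown variance, which we do not consider. That paper proves adaptive exact minimaxity under polynomial sparsity, so we do not claim Corollary 2(a) as a new phenomenon. It also expands the risk when all signals exceed the detection threshold, and determines when least squares on the true support can be matched. Our inequalities place no condition on the signal sizes, and compare with the best equivariant estimator at the given vector.

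Outside the one-group literature, Jiang and Zhang (2009) estimate the whole mixing distribution by nonparametric maximum likelihood. Their Theorem 1 gives a risk ratio of at most $1+o(1)$ against the separable oracle, when the total oracle risk is of larger order than $(\sqrt{\log n}\vee\|\boldsymbol\theta\|_\infty)(\log n)^{9/2}$. Their method also handles dense means, and it can have regret smaller than $q$ when many signals lie in a short interval. Corollary 1 shows that over the whole of $\ell_0[q]$, such flexibility cannot improve the leading term of the maximum regret.

Lemmas 3 and 4 are tools of familiar types. Oracle inequalities for tuning by Stein's estimate are given by Bellec and Zhang (2021) and S. Ghosh et al. (2025). The gap between separable and permutation oracles is studied by Greenshtein and Ritov (2009), Y. Han and Niles-Weed (2024) and Liang and Han (2025). We prove the sparse versions that we need.

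## 4 Asymptotic Bayes Optimality Under Sparsity

Ghosh and Chakrabarti (2017) showed that horseshoe-type tests match the Bayes oracle in the framework of Bogdan et al. (2011), where the slab is a normal distribution of growing variance. Our method gives a counterpart for estimation with an arbitrary symmetric slab.

Let the $\theta_i$ be drawn independently from (2). Put
$$f_1=F*\phi,\qquad \rho=\frac{\varepsilon f_1}{(1-\varepsilon)\phi+\varepsilon f_1},\qquad I(F)=\int\frac{(f_1')^2}{f_1}\le1.$$
Let $R_{OG}$ be the Bayes risk of $\hat T$ under squared error loss, and $R_{Opt}$ that of the Bayes rule which knows $\varepsilon$ and $F$.

**Theorem 4.** *Consider a prior as in Theorem 1. If $\varepsilon\to0$ and $n\varepsilon/b_n\to\infty$, then uniformly over all symmetric $F$,*
$$0\le R_{OG}-R_{Opt}\le n\varepsilon\{I(F)+o(1)\},\tag{10}$$
$$\sum_{i=1}^nE\big[X_i^2\{p_{\hat\tau}(X_i)-\rho(X_i)\}^2\big]\le n\varepsilon\{4I(F)+o(1)\}.\tag{11}$$
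*In particular, $R_{OG}/R_{Opt}\to1$ along any sequence of slabs with $I(F)\to0$.*

For $F=N(0,\psi^2)$ we have $I(F)=1/(1+\psi^2)$. The excess risk is then $o(n\varepsilon)$ whenever $\psi\to\infty$, with no relation required between $\psi$ and $\varepsilon$. Carvalho et al. (2010) observed numerically that horseshoe shrinkage weights resemble two-groups inclusion probabilities. Inequality (11) is a quantitative form of that observation.

## 5 Discussion

A one-group prior with $a<2$ is flexible enough to attain the exact minimax regret over sparse vectors. For this purpose the global parameter has to reflect the density of signals near the detection threshold, and the proportion of non-zero means is not sufficient.

Three limitations should be noted. Corollary 1 does not determine the minimax regret when $q=O(b_n)$. The remainder terms decay slowly, so the results give little numerical guidance for moderate $n$. Finally, we have not determined the regret of marginal maximum likelihood or of a hyperprior on $\tau$.

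## 6 Proofs

We begin with four lemmas. Drop the index $i$, and put
$$w=\tau^{2a},\qquad v=\lambda^2\tau^2,\qquad \kappa=1/(1+v),\qquad \phi_\kappa(x)=\kappa^{1/2}\phi(\kappa^{1/2}x).$$
With expectations taken under the prior, define
$$m(x)=E\phi_\kappa(x),\qquad h(x)=E[\phi_\kappa(x);\,v>1/2],\qquad \tilde p=\frac{h}{\phi+h}.$$
These functions depend on $\tau$. The ratio $h/\phi$ plays the role of the posterior odds in the two-groups analysis of Johnstone and Silverman (2004).

In Lemmas 1–3 the prior is as in Theorem 1. Since $a<2$, we can fix $\gamma\in(1/2,1)$ with $a\gamma<1$. Set
$$r(x)=\min\{w^\gamma e^{x^2/5},\,w^{\gamma-1/2}\},$$
and note that $r\le1$ and $\int r^2\phi\lesssim w^{2\gamma}$.

**Lemma 1.** *The following hold uniformly in $x\in\mathbb R$ and $0<\tau\le1$.*

*(a) $h(x)\asymp w\langle x\rangle^{-2a-1}$, and $\log h$ is Lipschitz in $(x,\log\tau)$.*

*(b) $|T_\tau(x)-x\tilde p(x)|\lesssim\tilde p(x)/\langle x\rangle+r(x)$.*

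*(c) $p_\tau$ is non-decreasing in $|x|$, and $T_\tau'=T_\tau\cdot(x-T_\tau)+p_\tau-e_\tau$, where $0\le e_\tau(x)\le\min\{C,xT_\tau(x)\}$.*

*(d) If $x^2\ge\frac92\log(1/w)$, then $|T_\tau(x)-x|\lesssim1/\langle x\rangle$.*

*Proof.* The density of $v$ is $Kwv^{-a-1}L(v/\tau^2)$. It is $O(wv^{-a-1})$ everywhere, and it has exactly this order for $v\ge u_0$. For fixed $c>0$ and $j\in\{0,1\}$,
$$\int_c^\infty v^{-a-1}\kappa^j\phi_\kappa(x)\,dv\asymp\int_0^{1/(1+c)}\kappa^{a+j-1/2}e^{-\kappa x^2/2}\,d\kappa\asymp\langle x\rangle^{-2a-2j-1}.$$
Also $m\ge h$ and $m\ge\phi\,E(1+\lambda^2)^{-1/2}$. Therefore
$$h\asymp w\langle x\rangle^{-2a-1},\qquad E[\kappa\phi_\kappa;\,v>1/2]\lesssim h\langle x\rangle^{-2},\qquad m\gtrsim\phi+h.\tag{12}$$

Let $\omega=E\min(v,1)$, so that $P(v>1/2)\le2\omega$. We have $\phi_\kappa/\phi=\kappa^{1/2}e^{(1-\kappa)x^2/2}$, and $1-\kappa\le\min(v,1/3)$ when $v\le1/2$. Hence
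$$E[(1-\kappa)\phi_\kappa;\,v\le1/2]\le\omega e^{x^2/6}\phi,\qquad |m-h-\phi|\lesssim\omega\langle x\rangle^2e^{x^2/6}\phi.\tag{13}$$
Both (12) and (13) hold for every $a>0$. For $a<2$,
$$\omega=\int_0^1P(v>y)\,dy\le\int_0^1(Cwy^{-a})^\gamma\,dy\lesssim w^\gamma.$$
Using $m\gtrsim\phi$ and $m\gtrsim\sqrt{\phi h}$ in turn, we obtain
$$\omega\langle x\rangle^3e^{x^2/6}\phi/m\lesssim r.\tag{14}$$

(a) We have $\partial_x\phi_\kappa=-\kappa x\phi_\kappa$ and $\tau\partial_\tau\phi_\kappa=(1-\kappa)(\kappa x^2-1)\phi_\kappa$. By (12), both have expectation $O(h)$ on $\{v>1/2\}$. The moving boundary $\lambda^2=1/(2\tau^2)$ adds $O(we^{-x^2/3})=O(h)$ to the almost everywhere derivative $\tau\partial_\tau h$. Since $h$ is locally Lipschitz, (a) follows.

(b) We can write
$$mp_\tau=h-E[\kappa\phi_\kappa;\,v>1/2]+E[(1-\kappa)\phi_\kappa;\,v\le1/2],\qquad \frac hm-\tilde p=\tilde p\,\frac{\phi+h-m}{m}.$$
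Now apply (12)–(14).

(c) Differentiation gives $p_\tau'=x\operatorname{Var}(\kappa\mid x)$, and
$$\operatorname{Var}(\kappa\mid x)=p_\tau(1-p_\tau)-E[\kappa(1-\kappa)\mid x].$$
The identity follows with $e_\tau=x^2E[\kappa(1-\kappa)\mid x]\le x^2p_\tau$. Splitting at $v=1/2$ gives $e_\tau\lesssim h/m+r\lesssim1$.

(d) On $\{v\le1/2\}$ we have $\phi_\kappa(x)\le e^{-x^2/3}$. As $w^{-1}\le e^{2x^2/9}$,
$$E(\kappa\mid x)\lesssim e^{-x^2/3}/h+\langle x\rangle^{-2}\lesssim\langle x\rangle^{-2}.\qquad\square$$

**Lemma 2.** *There is $\varepsilon_0>0$ with the following property. Let $1/n\le\varepsilon\le\varepsilon_0$, and let $G$ be as in (2) with any symmetric $F$, possibly having an atom at zero. Define $f_1$ and $\rho$ as in Section 4, and put $J=\int\rho\,(f_1')^2/f_1$. Then some $\tau\in\mathcal T_n$ satisfies*
$$\int(T_\tau-d_G)^2f\le\varepsilon J+C\varepsilon\zeta^{-1/2},\qquad \int\min(1,T_\tau^2)f\lesssim\varepsilon,\qquad w\ge\varepsilon^2.\tag{15}$$

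*Proof.* We take $\varepsilon_0$ small, so that $\zeta$ is large. By the Cauchy–Schwarz inequality,
$$\frac{f_1'(x)^2}{f_1(x)}\le\int(x-\mu)^2\phi(x-\mu)\,F(d\mu)\le1.\tag{16}$$
Thus $\sqrt{f_1}$ is $\frac12$-Lipschitz. Integrating the first inequality gives $J\le I(F)\le1$.

*Step 1: choice of $\tau$.* Put $A=(1-\varepsilon)\phi$, so that $f=A+\varepsilon f_1$. Since $0<f_1\le\phi(0)$, the function $A-\varepsilon(f_1+\zeta^{-2})$ is positive at $\zeta-1$ and negative at $\zeta+1$. Choose a root $t$ between these points. Then
$$A(t)=\varepsilon\beta,\qquad \beta=f_1(t)+\zeta^{-2}\in[\zeta^{-2},1].$$
By Lemma 1(a), $h(t)>\phi(t)$ at $w=1$, and $h(t)<\phi(t)$ at $w=n^{-2}\le\varepsilon^2$. Between neighbouring grid points, $\log h(t)$ changes by $O(1/\log n)=O(\zeta^{-2})$. We can therefore choose $\tau\in\mathcal T_n$ with
$$h(t)=\phi(t)\{1+O(\zeta^{-2})\}.$$
This gives $w\asymp\varepsilon\beta\zeta^{2a+1}$, so $\varepsilon^2\le w\lesssim\varepsilon\zeta^5$.

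From now on let $x\ge0$ and $y=|x-t|$. Then $|x^2-t^2|\ge ty$, and Lemma 1(a) gives
$$h(x)=h(t)e^{O(y)},\qquad h(x)/\phi(x)=\exp\{(x^2-t^2)/2+O(1+y)\}.\tag{17}$$

*Step 2: comparison of $\tilde p$ with $\rho$.* Put $g=(1-\varepsilon)h/\varepsilon$. Then $\tilde p=\varepsilon g/(A+\varepsilon g)$ and $g(t)=\beta\{1+O(\zeta^{-2})\}$. Since $f\ge A$,
$$(\tilde p-\rho)^2f=\frac{\varepsilon^2A^2(g-f_1)^2}{(A+\varepsilon g)^2f}\le\varepsilon^2(g-f_1)^2\min\Big\{\frac1A,\frac A{\varepsilon^2g^2}\Big\}\lesssim\varepsilon\,\frac{(g-f_1)^2}{\beta}\,e^{Cy-ty/2}.$$
In the last step we used $A(x)=\varepsilon\beta e^{(t^2-x^2)/2}$, with the first entry of the minimum for $x\le t$ and the second for $x>t$.

Compare $g$ and $f_1$ with their values at $t$. By (17) and the Lipschitz property of $\sqrt{f_1}$,
$$|g(x)-f_1(x)|\lesssim\beta ye^{Cy}+\zeta^{-2}+\sqrt\beta\,y+y^2.$$
As $\zeta^{-2}\le\beta\le1$, it follows that
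$$(g-f_1)^2/\beta\lesssim e^{Cy}(\zeta^{-2}+y^2+\zeta^2y^4).$$
Also $x^2\lesssim\zeta^2e^y$, and $t\asymp\zeta$ is large. Therefore
$$\int_0^\infty x^2(\tilde p-\rho)^2f\lesssim\varepsilon\zeta^2\int_0^\infty(\zeta^{-2}+y^2+\zeta^2y^4)e^{-ty/4}\,dy\lesssim\varepsilon/\zeta.\tag{18}$$

*Step 3: passage to $T_\tau$.* By (17),
$$\tilde p^2\phi\le\min(\phi,h^2/\phi)\lesssim\varepsilon e^{-ty/4}.$$
Moreover $\tilde p\lesssim e^{-t^2/8}$ on $[0,t/2]$, so $\sup_x\tilde p/\langle x\rangle\lesssim1/\zeta$. These two bounds give $\int(\tilde p/\langle x\rangle)^2f\lesssim\varepsilon/\zeta$. Since $2\gamma>1$ and $w\lesssim\varepsilon\zeta^5$,
$$\int r^2f\lesssim w^{2\gamma}+\varepsilon w^{2\gamma-1}\lesssim\varepsilon/\zeta.$$
Lemma 1(b), (18) and symmetry now yield $\int(T_\tau-x\rho)^2f\lesssim\varepsilon/\zeta$.

Substituting $f=A+\varepsilon f_1$ in $d_G=x+f'/f$ gives (4). As $\rho f=\varepsilon f_1$, we have
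$$\int(d_G-x\rho)^2f=\varepsilon J.\tag{19}$$
The triangle inequality in $L^2(f)$ and $J\le1$ prove the first bound in (15).

*Step 4: the second bound.* Put $t_1=(t^2-2\log t)^{1/2}$, so that $0\le t-t_1\le1$ and $\phi(t_1)=t\phi(t)$. For $0\le x\le t_1$, (17) gives
$$\langle x\rangle\tilde p(x)\lesssim\exp\{(x^2-t_1^2)/2+C(t_1-x)\}.$$
Consequently
$$\int_0^{t_1}\langle x\rangle^2\tilde p^2\phi+\int_{t_1}^\infty\phi\lesssim\phi(t_1)/t_1\lesssim\varepsilon.$$
Finally, $|T_\tau|\lesssim\langle x\rangle\tilde p+r$, and the component $\varepsilon f_1$ of $f$ has mass $\varepsilon$. This proves the second bound. $\square$

The next lemma covers fixed and random means together.

**Lemma 3.** *Let $\theta_1,\dots,\theta_n$ be independent, possibly degenerate, and independent of the noise. Let $G$ be the symmetrized average of their laws, and assume $G(\{0\})\ge1/2$. Write $R(\cdot)$ for the expected loss, and put*
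$$D(\tau)=n\int(T_\tau-d_G)^2f,\qquad Q(\tau)=n\int\min(1,T_\tau^2)f,\qquad \eta=(\log\log n)^{-1/2}.$$
*For every non-random $\sigma\in\mathcal T_n$,*
$$R(\hat T)\le R(T_\sigma)+2\eta\{D(\sigma)+Q(\sigma)\}+2b_n1\{\sigma\ne\tau_0\}+o(1),$$
*where the last term depends only on $n$ and the prior.*

*Proof.* Let $\Lambda=3\sqrt{\log n}$. On the grid, $w\ge n^{-2}$. Lemma 1(c,d) therefore gives $|T_\tau(x)-x|\lesssim\Lambda$ and $|T_\tau'(x)|\lesssim\Lambda^2$ for all $x$. For $|x|>\Lambda$ and large $n$, it gives $|T_\tau'|\lesssim1$ and $|T_\tau|\ge1$.

Fix $\tau\in\mathcal T_n$, and put $\Delta=T_\tau-T_\sigma$ and $B_\tau=D(\tau)+D(\sigma)+Q(\sigma)$. The triangle inequality gives $n\int\Delta^2f\le2B_\tau$ and $Q(\tau)\lesssim B_\tau$. We claim that
$$n\int(\Delta')^2f\lesssim\Lambda^2B_\tau.\tag{20}$$

- For $1\le|x|\le\Lambda$, use Lemma 1(c) and the identity $T_\tau\cdot(x-T_\tau)-T_\sigma\cdot(x-T_\sigma)=\Delta\cdot(x-T_\tau-T_\sigma)$. They give
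$$|\Delta'|\lesssim\Lambda\{|\Delta|+\min(1,|T_\tau|)+\min(1,|T_\sigma|)\}.$$
- For $|x|>\Lambda$, we have $|\Delta'|\lesssim1=\min(1,|T_\sigma|)$.
- For $|x|<1$, we have $0\le T_\tau'\le2p_\tau(1)$. On $[1,2]$, $p_\tau(1)\le\min(1,T_\tau)$ and $f\ge\phi/2$, so $np_\tau(1)^2\lesssim Q(\tau)$. The same holds for $\sigma$.

These three bounds prove (20).

Define
$$Y_\tau=\|T_\tau(\mathbf X)-\boldsymbol\theta\|^2-\|T_\sigma(\mathbf X)-\boldsymbol\theta\|^2-(1+\eta)\{S(\tau)-S(\sigma)\}.$$
As in (7), $R(T_\tau)-R(T_\sigma)=D(\tau)-D(\sigma)$. Since $S$ is unbiased,
$$EY_\tau+\eta B_\tau=2\eta D(\sigma)+\eta Q(\sigma).$$
The variable $Y_\tau$ is the sum of the independent terms
$$\Delta(X_i)\big[2Z_i-\eta\{T_\tau(X_i)+T_\sigma(X_i)-2X_i\}\big]-2(1+\eta)\Delta'(X_i).$$
Let $\bar Y_\tau$ be obtained by replacing the explicit factor $Z_i$ with $Z_i1\{|Z_i|\le\Lambda\}$. Then
$$E\max_\tau|Y_\tau-\bar Y_\tau|\lesssim n\Lambda\phi(\Lambda)=o(1).$$
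The terms of $\bar Y_\tau$ are bounded by $C\Lambda^2$. By (20), their second moments sum to at most $C\Lambda^2B_\tau$. Bernstein's inequality gives, for $u>0$,
$$P(\bar Y_\tau-E\bar Y_\tau>\eta B_\tau+u)\le\exp\Big\{-\frac{c(\eta B_\tau+u)^2}{\Lambda^2(B_\tau+u)}\Big\}\le e^{-c\eta u/\Lambda^2}.\tag{21}$$

Write $\mathrm{pen}(\tau)=b_n1\{\tau\ne\tau_0\}$. By (6), $S(\hat\tau)-S(\sigma)\le\mathrm{pen}(\sigma)-\mathrm{pen}(\hat\tau)$. The two losses coincide when $\hat\tau=\sigma$. Hence
$$\begin{aligned}R(\hat T)-R(T_\sigma)\le{}&(1+\eta)\,\mathrm{pen}(\sigma)+2\eta D(\sigma)+\eta Q(\sigma)+o(1)\\&+\sum_{\tau\ne\sigma}E\big(\bar Y_\tau-E\bar Y_\tau-\eta B_\tau-\mathrm{pen}(\tau)\big)_+.\end{aligned}$$
By (21), each summand is at most $C\eta^{-1}\Lambda^2\exp\{-c\eta\,\mathrm{pen}(\tau)/\Lambda^2\}$. The summands with $\tau\ne\tau_0$ total
$$O\big(\eta^{-1}\log^3n\cdot e^{-c(\log\log n)^{3/2}}\big)=o(1).$$
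The summand with $\tau=\tau_0$ is $o(b_n)$, and it occurs only if $\sigma\ne\tau_0$. $\square$

**Lemma 4.** *Let $\boldsymbol\theta\in\mathbb R^N$, with $N\le n$ and $n\ge2$, have at most $q$ non-zero entries. Suppose $\|\boldsymbol\theta\|_\infty\le H$, where $H\ge1$. Then*
$$R^S(\boldsymbol\theta)-R^E(\boldsymbol\theta)\lesssim H^2(H^2+\log n)\,q^{1/3}.$$

*Proof.* Let $\boldsymbol\vartheta$ be a uniformly random signed permutation of $\boldsymbol\theta$, and let $\mathbf X\mid\boldsymbol\vartheta\sim N(\boldsymbol\vartheta,\mathbf I)$. Put $k=\lceil q^{1/3}\rceil$, and round each coordinate to
$$U_i=\operatorname{sign}(\vartheta_i)\,\frac Hk\Big\lceil\frac{k|\vartheta_i|}H\Big\rceil.$$
The map $\xi\mapsto E(\xi\mid\mathbf X)-E(\xi\mid X_i)$ is an orthogonal projection in $L^2$. Therefore
$$R^S-R^E=\sum_iE\{E(\vartheta_i\mid\mathbf X)-E(\vartheta_i\mid X_i)\}^2\le2\sum_iE\{E(U_i\mid\mathbf X)-E(U_i\mid X_i)\}^2+\frac{2qH^2}{k^2}.$$
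By Pinsker's inequality, the last sum is at most $2H^2\sum_iE\,\mathrm{KL}(P_{U_i\mid\mathbf X}\|P_{U_i\mid X_i})$. Divergence from a product measure is at least the sum of the marginal divergences. Applying the chain rule in both orders, we get
$$\begin{aligned}\sum_iE\,\mathrm{KL}(P_{U_i\mid\mathbf X}\|P_{U_i\mid X_i})&\le\mathrm{KL}\big(P_{\mathbf U,\mathbf X}\,\|\otimes_iP_{U_i,X_i}\big)\\&=\mathrm{KL}\big(P_{\mathbf U}\,\|\otimes_iP_{U_i}\big)+E\,\mathrm{KL}\big(P_{\mathbf X\mid\mathbf U}\,\|\otimes_iP_{X_i\mid U_i}\big).\end{aligned}$$

The law $P_{\mathbf U}$ is $\otimes_iP_{U_i}$ conditioned on the empirical distribution of the $|U_i|$ being equal to their common marginal law. On an alphabet of $k+1$ letters this event has probability at least $(N+1)^{-(k+1)}$ (Cover and Thomas 2006, Theorem 11.1.4). The first divergence is thus at most $(k+1)\log(n+1)$.

In the second divergence, both measures are mixtures of laws $N(\mathbf u,\mathbf I)$ with $\mathbf u$ rounding to $\mathbf U$. Two such vectors are at squared distance at most $qH^2/k^2$. By joint convexity, this divergence is at most $qH^2/(2k^2)$. Substituting the value of $k$ finishes the proof. $\square$

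**Proof of Theorem 1.** For later use, allow $\boldsymbol\theta$ to have dimension $N\le n$ and $s\le N\varepsilon$ non-zero entries, keeping $\varepsilon=q/n$. Its symmetrized empirical distribution has the form (2) with
$$N\varepsilon F=\tfrac12\sum_{i:\theta_i\ne0}(\delta_{\{\theta_i\}}+\delta_{\{-\theta_i\}})+(N\varepsilon-s)\delta_{\{0\}}.$$
Let $Z$ be standard normal. By (16),
$$N\varepsilon J\le\sum_{i:\theta_i\ne0}E[Z_i^2\rho(X_i)]+q\,E[Z^2\rho(Z)].$$
Since $f_1\le\phi(0)$, we have $\rho(x)\le\min\{1,2e^{(x^2-\zeta^2)/2}\}$, and so $\int_{-\zeta}^\zeta\rho\lesssim1/\zeta$. The function $z^2\phi(z)$ is bounded, and $E[Z^2;|Z|>\zeta]\lesssim1/\zeta$. It follows that
$$N\varepsilon J\le V(\boldsymbol\theta)+Cq/\zeta.$$
Let $\sigma$ be the grid point supplied by Lemma 2. By (7) and (15),
$$R(T_\sigma,\boldsymbol\theta)\le R^S(\boldsymbol\theta)+V(\boldsymbol\theta)+Cq\zeta^{-1/2},\qquad \sum_iE\min\{1,T_\sigma(X_i)^2\}\lesssim q,\qquad \sigma^{2a}\ge\varepsilon^2.\tag{22}$$
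The case $N=n$ proves the theorem. $\square$

**Proof of Theorem 2.** For the $\sigma$ in (22), both $D(\sigma)$ and $Q(\sigma)$ are $O(q)$. Lemma 3 gives (8).

For (9), delete from $\boldsymbol\theta$ the $l$ entries with $|\theta_i|>4\zeta$, and call the resulting vector $\boldsymbol\theta'$. Its proportion of non-zero entries is at most $(q-l)/(n-l)\le\varepsilon$. Let $\sigma$ satisfy (22) for $\boldsymbol\theta'$.

By Lemma 1(d), $|T_\sigma(x)-x|\lesssim1/\zeta$ for $|x|\ge3\zeta$. Elsewhere $|T_\sigma(x)-x|\le3\zeta$. Each deleted coordinate therefore has risk $1+o(1)$, uniformly. It also contributes $1-o(1)$ to $V(\boldsymbol\theta)$. Hence
$$R(T_\sigma,\boldsymbol\theta)\le R^S(\boldsymbol\theta')+V(\boldsymbol\theta)+o(q).$$
Lemma 4 with $H=4\zeta$ gives
$$R^S(\boldsymbol\theta')-R^E(\boldsymbol\theta')\lesssim q^{1/3}\log^2n=o(q).$$
In the Bayes problem defining $R^E(\boldsymbol\theta)$, reveal the positions and values of the deleted entries. This cannot increase the Bayes risk, and it leaves exactly the problem defining $R^E(\boldsymbol\theta')$. Thus $R^E(\boldsymbol\theta')\le R^E(\boldsymbol\theta)$, and
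$$R(T_\sigma,\boldsymbol\theta)\le R^E(\boldsymbol\theta)+V(\boldsymbol\theta)+o(q).$$
Since $R^E\le R^S$, this implies $D(\sigma)=O(q)$ for the full vector. By (22), $Q(\sigma)\le Cq+l=O(q)$. As $b_n=o(q)$, Lemma 3 gives (9). $\square$

**Proof of Theorem 3.** (a) Fix $n$ and $q$. Consider the cube on which $\theta_i\in[2iB,(2i+1)B]$ for $i\le q$ and the other entries vanish. The points $0,\pm\theta_1,\dots,\pm\theta_q$ are at least $B$ apart. Rounding an observation to the nearest of them is an odd rule, so
$$R^S(\boldsymbol\theta)\le4n(2q+1)^2B^2P(|Z|\ge B/2).$$
This tends to zero as $B\to\infty$. The van Trees inequality, with independent squared-cosine priors, bounds the minimax risk on the cube below by $q/(1+4\pi^2/B^2)$. Letting $B\to\infty$ proves (a).

For the remaining parts, the oracle rule at $\boldsymbol\theta^\circ$ is
$$d^\circ(x)=\frac{\zeta e^{-\zeta^2}\sinh(\zeta x)}{1-\varepsilon+e^{-\zeta^2}\cosh(\zeta x)}.$$
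Put $x_u=\zeta+u/\zeta$. Uniformly in $0\le u\le1$, we have $\phi(x_u)\asymp\varepsilon$ and
$$d^\circ(x_u)/\zeta\to\chi(u)=\frac{e^u}{2+e^u}\in[1/3,\,3/5].$$
By (7) and $f\ge\phi/2$, every odd $d$ satisfies
$$\mathrm{Reg}(d,\boldsymbol\theta^\circ)\gtrsim q\zeta\int_0^1\Big\{\frac{d(x_u)}\zeta-\chi(u)+o(1)\Big\}^2du,\qquad \mathrm{Reg}(d,\mathbf 0)\gtrsim q\zeta\int_0^1\Big\{\frac{d(x_u)}\zeta\Big\}^2du.\tag{23}$$

(b) Add the two bounds in (23) and use $\chi\ge1/3$.

(c) For hard thresholding, $d(x_u)/\zeta$ equals $0$ or $1+o(1)$. For soft thresholding, it varies by at most $\zeta^{-2}$ over $0\le u\le1$, whereas $\chi$ is not constant. In both cases the first integral in (23) is bounded away from zero, uniformly in the threshold.

(d) Suppose that along a subsequence some $\tau=\tau_n$ has regret $O(q)$. On $[1,2]$ we have $d^\circ\le\varepsilon$ and
$$T_\tau(x)\ge p_\tau(0)\ge\tau^2E[\lambda^2(1+\lambda^2)^{-3/2}].$$
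Thus (7) forces $\tau^4\lesssim\varepsilon$. Since $a\ge2$, we obtain $w\lesssim\varepsilon$ and $\omega\le\tau^2E\lambda^2\lesssim\varepsilon^{1/2}$. By (12) and (13),
$$p_\tau(x_u)\lesssim h(x_u)/\phi(x_u)+\omega e^{x_u^2/6}\lesssim\zeta^{-2a-1}+\varepsilon^{1/6}\to0.$$
Then (23) shows that the regret is at least $cq\zeta$, a contradiction. $\square$

**Proof of Corollary 2.** We first bound $R^S$ using hard thresholding at $\zeta$. The zero means contribute $O(n\zeta\phi(\zeta))=O(q\zeta)$. On $\{|X_i|\le\zeta\}$ we have $|\theta_i|\le\zeta+|Z_i|$, so a non-zero mean contributes at most $\zeta^2P(|X_i|\le\zeta)+C\zeta$. By the Cauchy–Schwarz inequality,
$$V(\boldsymbol\theta)^2\le3q\sum_{i:\theta_i\ne0}P(|X_i|>\zeta).$$
Hence
$$R^S(\boldsymbol\theta)\le q\zeta^2\Big\{1-\frac{V(\boldsymbol\theta)^2}{3q^2}\Big\}+Cq\zeta.\tag{24}$$

(a) The lower bound is (3). If $q>\log n$, then $b_n=o(q\zeta^2)$, and the upper bound follows from (8) and (24).

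If $q\le\log n$, take $\sigma=\tau_0$, so that $w=1/n$. Use Lemma 1(a,b) and $\tilde p^2\phi\le\min(h,\phi)$, and split the integral at $\Lambda=3\sqrt{\log n}$. This gives
$$nE\,T_{\tau_0}(Z)^2\lesssim\int_0^\Lambda\langle x\rangle^{1-2a}\,dx+o(1)=o(\log n).$$
For $|x|\ge\sqrt{2\log n}+1$, the same lemma gives $|T_{\tau_0}(x)-x|\le|x|\phi/h+C\lesssim1$. Thus $\sup_x|T_{\tau_0}(x)-x|\le\sqrt{2\log n}+C$, and
$$R(T_{\tau_0},\boldsymbol\theta)\le(2+o(1))\,q\log n.$$
Both $D(\tau_0)$ and $Q(\tau_0)$ are $O(q\log n)$, and $\log(n/q)\sim\log n$. Lemma 3, in which the term $2b_n$ is now absent, completes (a).

(b) The assertion for general $\Theta$ follows from (9) and $R^E(\boldsymbol\theta)\le\mathcal M(\Theta)$. For $\Theta=\ell_0[q]$, fix $u\in(0,1)$. If $V(\boldsymbol\theta)\le uq$, then (9) bounds the risk by $\mathcal M(\ell_0[q])+uq+o(q)$. If $V(\boldsymbol\theta)>uq$, then (8) and (24) bound it by $q\zeta^2\{1-u^2/3+o(1)\}$. By (3), this is eventually smaller than $\mathcal M(\ell_0[q])$. Let $n\to\infty$ and then $u\downarrow0$. $\square$

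**Proof of Theorem 4.** Lemma 2 supplies $\sigma\in\mathcal T_n$ with
$$R(T_\sigma)-R_{Opt}=D(\sigma)\le n\varepsilon\{I(F)+o(1)\},\qquad Q(\sigma)\lesssim n\varepsilon.$$
Lemma 3 gives (10). Since $d_G(X_i)$ is the posterior mean of $\theta_i$ given all of $\mathbf X$,
$$R_{OG}-R_{Opt}=\sum_iE\{T_{\hat\tau}(X_i)-d_G(X_i)\}^2.$$
Combining this with (19) by the triangle inequality gives (11).

Finally, reveal which component of (2) generated each $\theta_i$. The Bayes risk for one observation under the prior $F$ equals $1-I(F)$ (Brown 1971). Hence $R_{Opt}\ge n\varepsilon\{1-I(F)\}$, and (10) gives the last assertion. $\square$
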